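# Propagation of Conditional Independence Is Undecidable for Chain Joins without Dangling Tuples

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal analysis on a joined relation relies on conditional independences (CIs) that are usually known only for the base relations. Roy and Salimi gave sufficient conditions for such a CI to propagate to the join of two relations, and asked whether acyclic schemas help when there are more. We show that, for databases in which every tuple takes part in the join, no effective set of sound rules is complete, even for chains.

For every co-recursively enumerable set $L$ of natural numbers, we construct four fixed schemas $R,T,S,E$, each with a primary key and a list of CIs. An independence of $R$ is guaranteed in $R\Join T\Join S_1\Join\cdots\Join S_n\Join E$ exactly when $n\in L$. Here the $S_i$ are separate relations with schema $S$, and each join is on a single attribute. The same holds without keys if each join is on two attributes. For single-attribute joins, the dependence on $n\ge1$ disappears if keys are dropped or dangling tuples are allowed.

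## 1. Introduction

An observational study estimates a causal effect under the assumption that treatment is independent of the potential outcomes given some covariates. When the data is spread over several relations, a domain expert may vouch for such an independence in one base relation. The estimate, however, is computed from the join. Since a join repeats different tuples different numbers of times, the independence may be lost on the way.

Roy and Salimi [11] initiated the study of when a CI *propagates* from a base relation to the join. For two relations, they proved propagation in three cases:

- the join attributes lie within one of the three sets of the CI;
- the relation references the other one by a foreign key;
- the CIs of the relation are exactly those of an undirected graph, and the join is on one attribute.

At the ends of their Sections 4 and 5, they ask what can be inferred for many relations, and whether acyclicity helps. They single out schemas in which every join is on one attribute.

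### 1.1 Conditional Independence in Chains of Joins

We study the simplest such schemas, namely chains. We assume that the database is *semi-join reduced*: no tuple is lost in the join. This is the total participation constraint of entity-relationship modeling. It is used in [11] for one-one joins and for the propagation of embedded multivalued dependencies.

CI implication within one relation is undecidable [7, 9], so any problem that takes arbitrarily wide relations as input inherits a lower bound. Such a bound says nothing about joins. We therefore fix the schemas of the base relations, which makes their own implication problems finite, and let only the length of the chain vary.

One might expect the resulting problem to be easy. The constraints are invariant under renaming values, so all that one relation can impose on its neighbor is the *number* of values of their common attribute. We show that this number suffices to carry the input of an arbitrary computation along the chain.

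### 1.2 Our Contributions

We determine exactly which sets can occur as the set of chain lengths for which a CI propagates in reduced databases. They are the co-recursively enumerable (co-r.e.) sets (Theorem 4.1). This holds with primary keys and single-attribute joins, and also without keys and with two-attribute joins. When propagation fails in our construction, two independent bits can become almost equal in the join.

Consequently, the conditions of [11] have no effective completion for reduced databases, even for chains of single-attribute foreign-key joins over relations of bounded arity (Corollary 5.1).

We also sharpen the undecidability of ordinary CI implication [7, 9]. The premises can be confined to a chain of blocks of four fixed types, with consecutive blocks sharing two variables and other blocks sharing none (Corollary 5.2).

Finally, we show that for single-attribute joins the theorem needs both the keys and the absence of dangling tuples (Proposition 5.3).

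Our tools for a single relation adapt known encodings [6, 7, 8, 9]. Noncomputable behavior with a fixed number of random variables was recently established in [1, 12], where the input is a numerical coefficient or vector. Our problem has no numerical input other than the length of the chain. The new step is to transmit that length through the prime factorizations of the numbers of join values.

**Roadmap.** Section 2 gives background, and Section 3 defines the problem. Section 4 presents the construction, and Section 5 its consequences and limits. Section 6 lists open questions. The remaining proofs and further related work are in the appendix.

## 2. Background

### 2.1 Conditional Independence in a Relation

As in [11], a relation $R$ is a finite nonempty bag of tuples, and $\Pr_R$ is its frequency distribution. For disjoint attribute sets $X,Y,Z$, the CI $X\perp Y\mid Z$ holds if the tuple counts satisfy
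$$N_{xyz}N_z=N_{xz}N_{yz}\quad\text{for all }x,y,z. \tag{1}$$
We omit $Z$ when it is empty. A natural join multiplies multiplicities. A *primary key* is an attribute that has a different value in every row.

We write $|X|$ for the number of distinct values of an attribute $X$, and call $X$ *uniform* if these values are equally frequent. Every finite distribution with rational probabilities is the distribution of a relation, so we often describe relations as random variables. Logarithms are to base 2.

### 2.2 Counter Automata

A *counter automaton* is a finite directed multigraph of states. Each edge is labeled $\mathrm{inc}(i)$, $\mathrm{dec}(i)$ or $\mathrm{zero}(i)$, where $i$ is one of $r$ counters holding natural numbers. The first label adds one to counter $i$. The second requires the counter to be positive and subtracts one. The third requires it to be zero.

We use the following standard consequence of the universality of counter machines [10].

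**Fact 2.1.** *For every recursively enumerable (r.e.) set $H$ of positive integers there is a counter automaton with $r\ge3$ counters, an entry state, and an exit state without outgoing edges, with the following property. Starting at the entry with all counters zero, the counter vectors reachable at the exit are exactly $(m,m^2,0,\dots,0)$ for $m\in H$.*

The automaton guesses $m$, runs a recognizer for $H$ on a copy, computes $m^2$, and clears its other counters.

## 3. A Framework for Chains of Base Relations

A *template* consists of a set of attributes, a set of CIs on them, possibly a primary key, and two disjoint lists of attributes called its left and right *ports*. A template used at an end of a chain has only one port.

A *chain* is a sequence of copies of templates. Attributes are renamed so that the right port of each copy is the left port of the next, and no other attributes are shared. Given four templates, we write
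$$\mathcal C_n=R,\ T,\ \underbrace{S,\dots,S}_{n},\ E\qquad(n\ge0).$$
The shared ports, from left to right, are $D_0,D_1,\dots,D_{n+1}$.

An *instance* assigns to each copy a relation satisfying its CIs and its key. It is *reduced* if every tuple contributes to the join. For a chain, this means that adjacent relations have the same set of values on their common port.

**Definition 3.1.** A CI of $R$ *propagates* in a chain if it holds in the join of every reduced instance.

Let $w(d)$ be the number of tuples with $D_0=d$ in the join of all relations other than $R$. For a tuple $t$ of $R$, the full join $J$ satisfies
$$\Pr\nolimits_J[t]\ \propto\ \Pr\nolimits_R[t]\cdot w(t[D_0]). \tag{2}$$

**Example 3.2.** Let $R$ consist of the four tuples with $A,B\in\{0,1\}$ and $D_0=A\oplus B$. Then $A\perp B$ holds in $R$. By (2), $A$ and $B$ are still uniform bits in the join, but
$$\Pr\nolimits_J[A=B]=\frac{w(0)}{w(0)+w(1)}.$$
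This is a version of the counterexample in [11, Section 4.1].

Whether unequal weights can occur depends on the rest of the chain. Suppose the second relation forces $D_0$ to be a function of $D_1$, and forces $|D_1|$ to be a power of 2. Suppose the third forces $|D_1|$ to be a power of 3. Then $D_1$ and $D_0$ are constant in every reduced instance, and $A\perp B$ propagates.

## 4. CI Propagation in Chain Joins

Our main result is that interactions of this kind are as complicated as they can be.

**Theorem 4.1.** *Let $L\subseteq\{0,1,2,\dots\}$ be co-r.e. There are templates $R,T,S,E$, with $A\perp B$ among the CIs of $R$, such that $A\perp B$ holds in the join of every reduced instance of $\mathcal C_n$ if and only if $n\in L$. The templates can be chosen in either of two forms:*

- ***Keyed:*** *every template has a primary key, and every port is a single attribute.*
- ***Keyless:*** *no template has a key, and every port has two attributes.*

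*In both forms, if $n\notin L$ and $\varepsilon>0$, some reduced instance has a join in which $A$ and $B$ are uniform bits with $\Pr_J[A=B]>1-\varepsilon$.*

Conversely, for any four templates, the set of $n$ for which a given CI propagates is co-r.e., because finite counterexamples can be enumerated and checked.

The theorem follows from Lemmas 4.6 and 4.7 below. These rest on four lemmas about a single relation, which are proved in Appendix A.

### 4.1 What One Base Relation Can Express

A *system* is a finite set of variables with finitely many constraints of two kinds:

- functional dependencies (FDs) $U\to X$, where $X\notin U$;
- marginal independences $U\perp W$, where $U$ and $W$ are disjoint.

A *solution* is a relation on the variables that satisfies the constraints.

**(I) From systems to templates.** Templates have only CIs on disjoint sets, but either a key or a duplicate of each attribute lets them express FDs.

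**Lemma 4.2.** *Every system has a keyed template, whose attributes are its variables and a key, and a keyless template, with two attributes $X,X'$ for each variable $X$, such that the following hold.*

*(a) Every instance of the template determines a solution $(\hat X)_X$. In the keyed form, $\hat X=X$. In the keyless form, $\hat X$ is the connected component of the edge $(X,X')$ in the bipartite graph of pairs occurring in $XX'$. In that form, $XX'$ is independent of the remaining attributes given $\hat X$.*

*(b) Every solution becomes an instance on adding distinct key values, or on setting $X'=X$, respectively.*

**(II) Linear algebra.** A *linear specification* over a prime field $\mathbb F_p$ names finitely many vector spaces and linear maps between them. It imposes finitely many conditions $f=g$ or $\ker f\subseteq\ker g$. Here $f$ and $g$ are built by sums and composition from the named maps and the identity and zero operators. A *model* is a choice of finite-dimensional spaces and linear maps satisfying the conditions.

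**Lemma 4.3.** *For every linear specification there is a system, with a variable $P_V$ for each named space $V$, such that:*

*(a) every solution yields a model with $|V|=|P_V|$ for all $V$;*

*(b) every model yields a solution in which each $P_V$ is uniform on $V$.*

**(III) Numbers of values.** A *size condition* is either an inequality $\prod_i|X_i|\le\prod_j|Y_j|$ between nonempty products, with repetitions allowed, or the statement that $|X|$ is a power of a given prime.

**Lemma 4.4.** *Given a system and a size condition on its variables, one can add variables and constraints so that:*

*(a) every solution of the new system satisfies the condition;*

*(b) every solution of the old system that satisfies the condition, and in which the variables named in the condition are uniform, extends to a solution of the new system with the same distribution on the old variables.*

**(IV) A recursively enumerable set.** We place $H$ on a parabola, where a linear inequality can separate any one point from all the others.

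**Lemma 4.5.** *For every r.e. set $H$ of positive integers there is a linear specification over $\mathbb F_2$, naming among others the spaces $V_a,V_b,V_c$, such that:*

*(a) in every model,*
$$(\dim V_a,\dim V_b,\dim V_c)=\sum_{j=1}^{t}(1,m_j,m_j^2)+(0,0,z)$$
*for some $t,z\ge0$ and $m_1,\dots,m_t\in H$;*

*(b) for every $m\in H$ and all sufficiently large $k$, there is a model in which these dimensions are $k(1,m,m^2)$.*

### 4.2 The Four Templates

To send three quantities through one attribute, we use three primes. The *profile* of the integer $2^i3^j5^l$ is
$$(a,b,c)=(i,\ j\log3,\ l\log5).$$
To *give a variable $D$ a profile*, we add variables $D^{(2)},D^{(3)},D^{(5)}$. We then require, by Lemma 4.4, that each $|D^{(p)}|$ is a power of $p$ and that $|D|$ is their product. The linear inequalities below are then size conditions, after moving negative terms to the other side.

Powers of distinct primes are equal only when both are 1, so exact equations between the coordinates would be too restrictive. We use inequalities instead, oriented so that rounding cannot turn a wrong input into an accepted one. Define
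$$(a,b,c)\preceq(a',b',c')\iff a\le a',\ \ b\ge b',\ \ c\le c',$$
$$M(a,b,c)=(a,\ b-a,\ c-2b+a),$$
$$\Lambda_m(a,b,c)=c-2mb+\left(m^2-\tfrac12\right)a .$$
For $m\ge1$, the function $\Lambda_m$ is monotone with respect to $\preceq$. Direct calculation gives
$$\Lambda_m(Mv)=\Lambda_{m+1}(v),\qquad \Lambda_m(1,x,x^2)=(x-m)^2-\tfrac12, \tag{3}$$
and $M(1,x,x^2)=(1,x-1,(x-1)^2)$.

Let $H=\{n+1:n\notin L\}$, which is r.e. We define four systems.

- **$R$** has variables $A,B$ and a right port. Its only constraint is $A\perp B$.
- **$T$** contains the system given by Lemmas 4.5 and 4.3 for $H$. Put $v_0=(\log|P_{V_a}|,\log|P_{V_b}|,\log|P_{V_c}|)$. Its left port $D$ satisfies $P_{V_a}\to D$. Its right port has a profile $v$ with $v_0\preceq v$.
- **$S$** has a left port with profile $v$ and a right port with profile $v'$, and requires $Mv\preceq v'$.
- **$E$** has a left port with profile $v=(a,b,c)$, and requires $2c+a\le4b$, that is, $\Lambda_1(v)\le0$.

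Lemma 4.2 turns these systems into keyed or keyless templates. In the keyless form, a port variable $D$ becomes the port $DD'$.

**Lemma 4.6.** *If $n\in L$, then $A\perp B$ propagates in $\mathcal C_n$.*

*Proof.* Take a reduced instance and pass to the solutions of Lemma 4.2(a). Adjacent relations have the same set of port values, and $|\hat D_j|$ is determined by that set. So for $1\le j\le n+1$, both neighbors of $D_j$ assign it the same profile $v_j$. By monotonicity and (3),
$$\Lambda_{n+1}(v_0)\le\Lambda_{n+1}(v_1)\le\Lambda_n(v_2)\le\dots\le\Lambda_1(v_{n+1})\le0 .$$

By Lemmas 4.3(a) and 4.5(a), $v_0=\sum_{j=1}^t(1,m_j,m_j^2)+(0,0,z)$ with all $m_j\in H$. Since $n+1\notin H$,
$$\Lambda_{n+1}(v_0)=z+\sum_{j=1}^t\left((m_j-n-1)^2-\tfrac12\right)\ge\frac t2 .$$
Hence $t=0$, and $\hat P_{V_a}$ is constant. Therefore $\hat D_0$ is constant in $T$, and so also in $R$.

In the keyed form, the weight in (2) is now constant. In the keyless form, Lemma 4.2(a) gives $AB\perp D_0D_0'$ in $R$, and the weight depends only on $D_0D_0'$. In both forms, $AB$ has the same distribution in the join as in $R$. ∎

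**Lemma 4.7.** *If $n\notin L$, then for all sufficiently large $k$ there is a reduced instance of $\mathcal C_n$ whose join has uniform bits $A,B$ with $\Pr_J[A=B]=1-2^{-k}$.*

*Proof.* Let $m=n+1\in H$. For $\gamma\ge0$, define
$$u_0=(1,m,m^2),\qquad u_1=u_0+\gamma(1,-1,1),$$
$$u_{j+1}=Mu_j+\gamma(1,-1,1)\qquad(1\le j\le n).$$
At $\gamma=0$ we have $u_j=(1,\,m+1-j,\,(m+1-j)^2)$ for $1\le j\le n+1$. All these coordinates are positive, and $\Lambda_1(u_{n+1})=-\frac12$. So for a small fixed $\gamma>0$, the vectors $u_j$ are positive and satisfy all the displayed inequalities of $T$, $S$ and $E$ strictly.

Put $v_0=ku_0$. For $j\ge1$, obtain $v_j$ by rounding the three coordinates of $ku_j$ down to multiples of $1$, $\log3$ and $\log5$, respectively. Each rounding error is less than 3, while the slack in each inequality grows linearly in $k$. Hence for large $k$ the $v_j$ satisfy all the inequalities. For $j\ge 1$, let $N_j$ be the integer with profile $v_j$.

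For $T$, start with the solution from Lemmas 4.5(b) and 4.3(b), in which $P_{V_a}$ is uniform on $2^k$ values. Let $D_0=1$ if $P_{V_a}=0$, and $D_0=0$ otherwise. Adjoin $D_1$, uniform on $\{1,\dots,N_1\}$, and uniform variables $D_1^{(p)}$ of the required sizes, all independently. Then extend by Lemma 4.4(b).

Build solutions for the copies of $S$ and for $E$ in the same way, with each $D_j$ uniform on $\{1,\dots,N_j\}$. For $R$, use Example 3.2. Lemma 4.2(b) now gives a reduced instance.

Since $D_0\perp D_1$ in $T$, the weight $w(d)$ is proportional to $\Pr_T[D_0=d]$. Thus $w(0):w(1)=(2^k-1):1$, and Example 3.2 completes the proof. ∎

**Remark 4.8.** In Lemma 4.6, the CI survives because a join variable is forced to be constant. In the keyed form this is only a convenience.

Allow each of $|D_1|,\dots,|D_{n+1}|$ an unconstrained fourth factor that is a power of 7. In $T$, replace $P_{V_a}\to D_0$ by FDs making $D_0$ equivalent to a pair $(G,U)$, with $P_{V_a}\to G$ and $U\perp D_1$. Let $U$ be one of three pairwise independent variables, each determined by the other two. This forces $U$ to be uniform [9, Section II].

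For $n\in L$, the variable $G$ is constant, so the weights are again equal. For $n\notin L$, the same counterexample works with $U$ constant. Now every $\mathcal C_n$ has reduced instances with arbitrarily many values on every port: take zero spaces and powers of 7.

## 5. Consequences and Limits

The proofs for this section are in Appendix B.

### 5.1 No Complete Set of Propagation Rules

**Corollary 5.1.** *There is a fixed finite set of templates for which CI propagation in reduced chains is co-r.e.-complete. This holds even if each template lists all CIs that its constraints imply, and every join is a foreign-key join on a single attribute. Hence no r.e. set of inference rules is both sound and complete for this problem.*

The keyless form also gives a statement without joins.

**Corollary 5.2.** *Let $\Sigma_n$ be the union of the CIs of the keyless chain $\mathcal C_n$ constructed for $L$. Then $\Sigma_n$ implies $A\perp D_0$ for all finitely supported joint distributions if and only if $n\in L$. Thus CI implication is undecidable for premises on disjoint sets that form a chain of blocks of four fixed types, where consecutive blocks share two variables and other blocks share none.*

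### 5.2 The Assumptions Cannot Be Dropped

**Proposition 5.3.** *Let $R,T,S,E$ be any templates with single-attribute ports, and let $\sigma$ be a CI of $R$.*

*(a) If no template has a key, then whether $\sigma$ propagates in $\mathcal C_n$ depends only on $R$ and $\sigma$.*

*(b) Allow keys, but require $\sigma$ to hold for every instance with a nonempty join, reduced or not. Then the answer is the same for all $n\ge1$.*

So the keyed form of Theorem 4.1 needs both its keys and the absence of dangling tuples. In the keyless form, two attributes per port is the minimum.

### 5.3 Application to Observational Studies

Read $A$ as a treatment and $B$ as an outcome on which it has no effect, so that both potential outcomes equal $B$. Then $A\perp B$ says that the treatment is unconfounded in $R$.

If $n\in L$, the difference of means $\mathbb E_J[B\mid A=1]-\mathbb E_J[B\mid A=0]$ is zero on every reduced instance where it is defined. If $n\notin L$, it equals $1-2^{1-k}$ on the instance of Lemma 4.7. Thus no algorithm can tell from the schema whether this estimate is always correct, or can be wrong by almost the largest amount possible for a binary outcome with zero effect.

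These joins repeat outcome tuples, so their rows are not valid units in the sense of [11, Section 3.4]. Our result shows that one cannot decide when such repetition leaves the estimate unharmed.

## 6. More Research Directions

Our templates are fixed but wide, since $T$ encodes a counter automaton. We do not know the least arity at which propagation in reduced chains becomes undecidable. The construction also relies on FDs with several attributes on the left. It would be useful to find natural restrictions on the base relations under which the possible numbers of join values remain computable.

### 6.1 Conclusions

For reduced databases, acyclicity, bounded arity and single-attribute foreign-key joins together do not make CI propagation decidable. Sufficient conditions such as those of [11] can be extended in this setting, but every sound and effective extension misses some chain built from four fixed templates.

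## Appendix A. Proofs from Section 4

### A.1 Proof of Lemma 4.2

Both templates keep the independences of the system.

**Keyed form.** Add a primary key $I$, and replace each FD $U\to X$ by $X\perp I\mid U$. The FD implies this CI, because $X$ is constant given $U$. Conversely, suppose rows $t,u$ agree on $U$. The CI gives a row with key $t[I]$ and $X$-value $u[X]$. That row is $t$, so $t[X]=u[X]$. This proves (a) and (b).

**Keyless form.** Let $O_X$ be the set of all attributes other than $X,X'$. For every variable $X$, impose
$$X\perp O_X\mid X',\qquad X'\perp O_X\mid X.$$
Replace each FD $U\to X$ by $X\perp X'\mid U$. Setting $X'=X$ in a solution satisfies all these CIs, which proves (b).

For (a), note that $\hat X$ is a function of $X$ alone, and also of $X'$ alone. The two displayed CIs say that the distribution of $O_X$ given an edge $(x,x')$ is determined by either endpoint. It is therefore the same for all edges of a component, so $XX'\perp O_X\mid\hat X$. In particular, replacing the pair $(X,X')$ in a row by another edge of the same component gives a row of the relation.

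Independences pass to functions of the variables, so it remains to check an FD $U\to X$. Let rows $t,u$ agree on $\hat Y$ for all $Y\in U$. Replace the pairs $(Y,Y')$ of $u$ by those of $t$, one at a time. The resulting row agrees with $t$ on $U$ and with $u$ on $XX'$. By $X\perp X'\mid U$, the pair $(t[X],u[X'])$ is an edge. Hence $t$ and $u$ agree on $\hat X$. ∎

### A.2 Proof of Lemma 4.3

**Flattening the specification.** Treat each space as a sort with a binary operation $+$. Require commutativity, associativity, and $x+(y+\dots+y)=x$ with $p$ copies of $y$. A nonempty finite set with such an operation is an $\mathbb F_p$-vector space. Require the named maps to be additive, which makes them linear.

Write the zero operator as $x+\dots+x$ with $p$ summands, and write $f(x)=0$ as $f(x)+f(x)=f(x)$. Every requirement is now an implication from finitely many equations, possibly none, to one equation.

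An *atom* is an equation $f(U)=v$, where $f$ is $+$, a named map or an identity, and $U,v$ are distinct sorted letters. Name every occurrence of a subterm by a fresh letter, and add the defining atoms as premises. This turns each requirement into an equivalent implication between atoms.

Fix a finite pool of letters that contains all letters used and at least nine of each sort. Add the following implications for all choices of distinct letters of the appropriate sorts:

- *Symmetry:* $\mathrm{id}(u)=v$ implies $\mathrm{id}(v)=u$.
- *Transitivity:* $\mathrm{id}(u)=v$ and $\mathrm{id}(v)=w$ imply $\mathrm{id}(u)=w$.
- *Congruence:* $f(U)=v$, together with $\mathrm{id}(u)=u'$ for each letter $u$ of $U,v$, implies $f(U')=v'$.

**The system.** Take a variable $X_v$ for each letter and a variable $Z_\alpha$ for each atom over the pool. Impose the following constraints.

1. The $X_v$ are mutually independent.
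2. For each atom $\alpha$ of the form $f(U)=v$,
$$X_U\perp Z_\alpha,\qquad X_UX_v\to Z_\alpha,\qquad X_UZ_\alpha\to X_v .$$
3. For each implication from $\alpha_1,\dots,\alpha_l$ to an atom $\alpha$ not among them, $Z_{\alpha_1}\cdots Z_{\alpha_l}\to Z_\alpha$.

Let $P_V=X_v$ for one letter $v$ of sort $V$.

**(b)** Given a model, take the $X_v$ independent and uniform in their spaces, and put $Z_\alpha=X_v-f(X_U)$. Constraints 1 and 2 hold. Each $Z_\alpha$ is a linear function of $(X_v)_v$, and its kernel is the set of assignments satisfying $\alpha$. A true implication says that the intersection of the kernels of its premises lies in the kernel of its conclusion. This gives the FD in constraint 3.

**(a)** Given a solution, fix one row $\omega$, and let $\Delta_v$ be the set of values of $X_v$. By constraint 1, every $x\in\prod_v\Delta_v$ occurs in a row. By constraint 2, the value of $Z_\alpha$ in such a row is determined by $(x_U,x_v)$. Say that $\alpha$ *holds at* $x$ if this value is $\omega[Z_\alpha]$.

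For each $x_U$, the independence in constraint 2 gives a row with $X_U=x_U$ and $Z_\alpha=\omega[Z_\alpha]$. The last FD in constraint 2 makes its $X_v$-value unique. So there is a function $g_\alpha$ such that $\alpha$ holds at $x$ exactly when $x_v=g_\alpha(x_U)$.

If the premises of an implication hold at $x$, then a row containing $x$ agrees with $\omega$ on their $Z$-variables. By constraint 3, the conclusion holds at $x$.

By symmetry and transitivity, the functions of the identity atoms are mutually compatible bijections. Use them to identify all sets $\Delta_v$ of the same sort. By congruence, two atoms with the same symbol and disjoint letters now define the same function. An atom has at most three letters, so any two atoms with the same symbol are both disjoint from a third.

Each symbol thus has a single interpretation, and all requirements hold. We obtain a model with $|V|=|P_V|$. ∎

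### A.3 Proof of Lemma 4.4

**Comparison.** To impose $|X|\le|Y|$, add variables $C,W,W'$ with
$$X\perp W,\qquad WC\to X,\qquad C\perp W',\qquad W'Y\to C .$$
Among the rows with a fixed value of $W$, all values of $X$ occur and $C$ determines $X$. Hence $|X|\le|C|$. In the same way, $|C|\le|Y|$.

For (b), label the values of $Y$ by $\mathbb Z_N$, where $N=|Y|$, and the values of $X$ by distinct elements of $\mathbb Z_N$. Take $C$ uniform on $\mathbb Z_N$ and independent of the old variables. Put $W=C-X$ and $W'=C-Y$. The FDs are clear. We have $X\perp W$ because $C$ is uniform, and $C\perp W'$ because $Y$ is uniform.

Two comparisons impose an equality of sizes.

**Products.** Add mutually independent variables $X_i^*$ with $|X_i^*|=|X_i|$. Add a variable $P$ that determines each $X_i^*$ and is determined by their tuple. Then $|P|=\prod_i|X_i|$. Build $Q$ from the $Y_j$ in the same way, and impose $|P|\le|Q|$. For (b), take the starred variables independent and uniform. Then $P$ and $Q$ are uniform, so all the comparisons can be realized.

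**Prime powers.** Add the system of Lemma 4.3 for one $\mathbb F_p$-space $V$ with no conditions, and impose $|X|=|P_V|$. For (b), adjoin an independent solution with $|V|=|X|$ and realize the two comparisons. ∎

### A.4 Proof of Lemma 4.5

**The automaton.** Extend the automaton of Fact 2.1 to the following program.

1. Leave the start state by its only outgoing edge $e_a$, labeled $\mathrm{zero}(1)$. Then pass through $\mathrm{zero}(2),\dots,\mathrm{zero}(r)$.
2. Run the automaton of Fact 2.1 from its entry to its exit.
3. While counter 2 is positive, decrement it. Call this edge $e_c$.
4. While counter 1 is positive:
   - decrement it, by an edge $e_b$;
   - move all of counter 1 into counter 3;
   - move all of counter 3 into counter 1.

Each while loop is entered by a dec edge and left by a zero edge. A move is itself a while loop that decrements one counter and increments the other. The exit of line 4 leads to the start state.

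A *round* is a run from the start state back to it. It begins and ends with all counters zero. It uses $e_a,e_b,e_c$ respectively $1,m,m^2$ times for some $m\in H$, and every $m\in H$ has a round. The two moves in line 4 cancel each other. Their purpose is to exclude spurious cycles below.

Let $\delta_i(e)\in\{-1,0,1\}$ be the change that edge $e$ makes to counter $i$.

**The specification.** There is a space $V$ with operators $q,s,h_1,\dots,h_r$, and an operator $\pi_e$ for each edge. Let $\mathrm{in}_\ell$ and $\mathrm{out}_\ell$ be the sums of the $\pi_e$ over the edges entering and leaving state $\ell$. We require the following.

- **(M1)** The operators $q,s,h_i$ are injective. The $\pi_e$ are idempotents with sum 1 and pairwise products 0. All of $q,h_i,\pi_e$ commute, and $qs=sq$.
- **(M2)** $\mathrm{out}_\ell\,s=s\,\mathrm{in}_\ell$ for each state $\ell$.
- **(M3)** $h_is\pi_e=s\,q^{\delta_i(e)}h_i\pi_e$. When $\delta_i(e)=-1$, this is written as $qh_is\pi_e=sh_i\pi_e$.
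- **(M4)** On $\pi_eV$, the operator $h_i-1$ is zero if $e$ is labeled $\mathrm{zero}(i)$, and injective if $e$ is labeled $\mathrm{dec}(i)$. The operator $qh_i-1$ is injective on $\pi_eV$ if $e$ is labeled $\mathrm{inc}(i)$.
- **(M5)** For $x\in\{a,b,c\}$, there are maps $\iota_x:V_x\to V$ and $\rho_x:V\to V_x$ with $\rho_x\iota_x=1$ and $\iota_x\rho_x=\pi_{e_x}$.

Injectivity of $f$ on $\pi_eV$ is the condition $\ker f\pi_e\subseteq\ker\pi_e$, so this is a linear specification. By (M5), $\dim V_x=\dim\pi_{e_x}V$.

**(b)** Take a round for $m$, with edges $f_0,\dots,f_{\tau-1}$. Let $n_i(t)$ be the value of counter $i$ before step $t$. Choose any $k$ such that $2^k-1$ exceeds all these values, and let $\kappa$ generate the multiplicative group of $\mathbb F_{2^k}$.

Let $V$ have basis $(y_t)_{t\in\mathbb Z_\tau}$ over $\mathbb F_{2^k}$. Put
$$sy_t=y_{t+1},\qquad qy_t=\kappa y_t,\qquad h_iy_t=\kappa^{n_i(t)}y_t,$$
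and let $\pi_e$ be the coordinate projection onto those $y_t$ with $f_t=e$. Conditions (M1)–(M3) hold on each basis vector. Condition (M4) holds because $\kappa^j\ne1$ for $0<j<2^k-1$. Take $V_x=\pi_{e_x}V$. Over $\mathbb F_2$, the three dimensions are $k(1,m,m^2)$.

**(a)** Take any model, and extend scalars to the algebraic closure of $\mathbb F_2$. This preserves dimensions and all the conditions.

*Step 1: the model decomposes into cycles.* For $\lambda=(\kappa,\eta_1,\dots,\eta_r)$, let $V(e,\lambda)$ be the joint generalized eigenspace of $(q,h_1,\dots,h_r)$ in $\pi_eV$ with eigenvalues $\lambda$. By (M1), $V$ is the direct sum of these spaces, and only nonzero eigenvalues occur. Put
$$\lambda^e=(\kappa,\ \kappa^{\delta_1(e)}\eta_1,\dots,\kappa^{\delta_r(e)}\eta_r).$$

Form a finite multigraph on pairs $(\ell,\lambda)$. For an edge $e$ from $\ell$ to $\ell'$, draw $\dim V(e,\lambda)$ arcs labeled $e$ from $(\ell,\lambda)$ to $(\ell',\lambda^e)$. The number of arcs labeled $e_x$ is $\dim V_x$.

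By (M2), (M3) and $qs=sq$,
$$s\,V(e,\lambda)\subseteq\bigoplus_{e'\text{ leaving }\ell'}V(e',\lambda^e).$$
Since $s$ is injective, every vertex has in-degree at most its out-degree. Both kinds of degree sum to $\dim V$, so they are equal at every vertex. The arcs therefore split into directed cycles.

*Step 2: tested counters behave correctly.* A nonzero space $V(e,\lambda)$ contains a common eigenvector. So (M4) gives $\eta_i=1$ at the tail of a $\mathrm{zero}(i)$ arc, $\eta_i\neq1$ at the tail of a $\mathrm{dec}(i)$ arc, and $\kappa\eta_i\ne1$ at the tail of an $\mathrm{inc}(i)$ arc.

Fix one of the cycles. Along it, $\kappa$ is constant and has some finite multiplicative order $\nu$. Suppose the cycle contains a $\mathrm{zero}(i)$ arc. Then $\eta_i$ is a power of $\kappa$ all along the cycle, and we can write $\eta_i=\kappa^{n_i}$ with $0\le n_i<\nu$.

The three conditions say that $n_i=0$ before a zero test, $n_i\ge1$ before a decrement, and $n_i+1<\nu$ before an increment. Thus $n_i$ never wraps around, and it obeys the rules of counter $i$ on the whole cycle.

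*Step 3: counting.* A cycle that uses $e_a$ passes through all the zero tests of line 1. By Step 2 it is a true run, and hence a sequence of rounds. Each round contributes $(1,m,m^2)$ for some $m\in H$.

Suppose a cycle uses $e_b$ but not $e_a$. It stays within line 4, because the exit of that line leads to $e_a$. Each pass through the body uses a $\mathrm{zero}(1)$ arc and a $\mathrm{zero}(3)$ arc, which end the two moves. By Step 2, the integer $n_1+n_3$ is defined along the cycle, and it drops by one in each pass. This is impossible.

Hence the cycles without $e_a$ contribute only to $\dim V_c$, which proves (a). ∎

## Appendix B. Proofs from Section 5

### B.1 Proof of Corollary 5.1

Apply the keyed form of Theorem 4.1 to a co-r.e.-complete set $L$. Adding all implied CIs to a template does not change its instances.

Between each two adjacent relations, insert a unary relation on their common attribute $D_j$, with primary key $D_j$. Let both neighbors reference it. In a reduced instance, this relation contains each value of $D_j$ exactly once. So the reduced instances correspond to those of $\mathcal C_n$, and the joins are unchanged.

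The set of $n$ for which an r.e. set of rules derives $A\perp B$ is r.e., whereas $L$ is not. ∎

### B.2 Proof of Corollary 5.2

Let $n\in L$, and take a finitely supported distribution satisfying $\Sigma_n$. Its marginals on the blocks satisfy the templates, and adjacent marginals have the same support on their common port. Parts (a) of Lemmas 4.2–4.4 do not use rationality of the probabilities. So the proof of Lemma 4.6 applies and gives $AB\perp D_0D_0'$, which implies $A\perp D_0$.

Let $n\notin L$. In Lemma 4.7, each of $D_1,\dots,D_{n+1}$ has the same uniform distribution in both adjacent relations. Sample $T$ first, and then each later block conditionally on its left port. This gives a joint distribution with the prescribed marginals on those blocks. Finally, set $A=A'=D_0$, and let $B=B'$ be constant. All of $\Sigma_n$ holds, but $A\perp D_0$ fails because $D_0$ is not constant. ∎

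### B.3 Proof of Proposition 5.3

**(a)** By (2), a reduced instance reweights $R$ by a positive integer function $w$ of $D_0$. Every such function occurs. Let $T$ contain each value $d$ exactly $w(d)$ times, with all its other attributes constant, and let each later relation be a single matching tuple. A relation with at most one nonconstant attribute satisfies every CI.

Thus $\sigma$ propagates if and only if it survives every such reweighting of every instance of $R$.

**(b)** Call a final segment of a chain *narrow* if the join of each of its instances has at most one value on its left port. Otherwise call it *wide*.

Suppose a segment is wide, with an instance whose join has two values on the left port. Take the $2t$-fold product of this instance, in which a row is a sequence of $2t$ rows and attributes are read coordinatewise (compare [4]). The product preserves CIs and keys, and commutes with joins. Its join has $\binom{2t}{t}$ port values of equal positive weight, namely the sequences containing each of the two values $t$ times.

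Given a finite set of values and a nonempty subset of it, we can therefore rename values so that the subset receives equal positive weights and the rest receives weight zero.

For a fixed instance of $R$, equations (1) for the reweighted relation are homogeneous quadratic equations in $w$. A quadratic form that vanishes on all $0/1$ vectors is zero. This gives two cases.

- If the segment after $R$ is wide, $\sigma$ holds in all nonempty joins exactly when it survives all nonnegative weights, on all instances of $R$.
- If that segment is narrow, $\sigma$ holds in all nonempty joins exactly when it survives all weights supported on one value. Single-tuple relations realize these weights up to scaling.

So the answer depends on the rest of the chain only through whether it is narrow.

Now put a template in front of a segment. If the segment is wide, it can match all right-port values of any instance of the template. The result is then narrow exactly when the template forces its left port to be constant. If the segment is narrow, it can match any one value, and only one. The result is then narrow exactly when the template forces its right port to determine its left port.

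The first condition implies the second. So each template acts on $\{\text{wide},\text{narrow}\}$ as a constant map or as the identity. In particular, $n\ge1$ copies of $S$ act in the same way as one copy. ∎

## Appendix C. Additional Related Work

**Undecidability within one relation.** Herrmann [6] proved undecidability for embedded multivalued dependencies, and Li [9] and Kühne and Yashfe [7] proved it for CIs. These reductions attach the gadgets of a word problem to a common frame of variables. Lemma 4.3 is a many-sorted variant of their encodings. In particular, representing a linear map by the variable $X_v-f(X_u)$ follows [9].

Li [8] showed that disjoint CIs can express FDs, and used gadgets on the sizes of uniform variables. Lemmas 4.2 and 4.4 adapt these ideas. The variable $\hat X$ is the common part of $X$ and $X'$ in the sense of Gács and Körner [3].

**A fixed number of variables.** Chen [1] proved that linear information inequalities are undecidable for a fixed number of variables. His inequalities combine three fixed forms with coefficients that are quadratic in a parameter, as our test $\Lambda_m$ does. The paper [12] establishes universality results for linear images of entropy and rank cones, and obtains noncomputable optimal constants from FDs and marginal independences.

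Lemma 4.5 is a statement of the same kind, and we do not claim that phenomenon as new. We gave a direct proof because the chain needs exact numbers of values and uniform witnesses.

**Counting arguments across relations.** Finite implication for FDs and unary inclusion dependencies also depends on numbers of attribute values, and is decidable in polynomial time [2]. Polynomial time also suffices for unary FDs, unary inclusion dependencies and independence atoms [5]. A reduced single-attribute join is a pair of opposite unary inclusion dependencies. Theorem 4.1 shows that, once general FDs and independences are both present, such pairs can connect relations of bounded arity into an undecidable problem.
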